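\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\D}{\textnormal{D}}
\newcommand{\dd}{\,\textnormal{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\textnormal{Lip}}
\newcommand{\supp}{\textnormal{supp}}
\newcommand{\sign}{\textnormal{sign}}
\newcommand{\Prob}{(\textnormal{P})}
\newcommand{\ProbN}{(\textnormal{P}_N)}
\newcommand{\HypA}{\textnormal{\textbf{(A)}}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{hypA}{Hypotheses (A)}

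\title{Lipschitz Regularity of Mean-Field Optimal Controls by Pairwise Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this article, we give a short proof of a theorem of Bonnet and Rossi on the optimal control of non-local continuity equations. The initial measure has compact support, the control is additive with values in a convex compact set, and the drift and state costs have first derivatives that are Lipschitz in space. The theorem provides a Lipschitz-in-space optimal control once the modulus of strong convexity of the control cost exceeds a threshold fixed by the other data. Our proof consists of a single variation, in which the controls of two agents are moved towards one another. It involves no costate, no Wasserstein Hessian and no approximating problem. It gives an explicit threshold, above which every optimal control is Lipschitz, for the mean-field problem and for its $N$-agent versions alike. An example shows that coercivity along optimal trajectories alone does not imply this conclusion.
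\end{abstract}

\medskip

{\small \textbf{MSC2020 Subject Classification.} 35B65, 49J20, 49N60, 49Q22, 93A16}


\section{Introduction}

A large population of indistinguishable agents is commonly described by the probability distribution $\mu(t)$ of their positions. When the agents interact through a velocity field $v$ and are steered by a common feedback $u$, this distribution obeys the \textit{controlled non-local continuity equation}
\begin{equation}
\label{eq:CE}
\partial_t \mu(t) + \nabla \cdot \big( (v(t,\mu(t),\cdot) + u(t,\cdot)) \mu(t) \big) = 0, \qquad \mu(0) = \mu^0 .
\end{equation}
Optimal control problems for \eqref{eq:CE} have been studied both among feedbacks with a prescribed Lipschitz bound \cite{FS} and among measurable ones \cite{CLOS,FLOS}. In the first class, the equation is well-posed and a feedback can be applied to finitely many agents. The second class is the one which arises in the limit of $N$-agent problems. One would therefore like to know when minimising over the second class produces an element of the first.

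This question was addressed by Bonnet and Rossi \cite{BR} for the problem
\begin{equation*}
\Prob \qquad \min_{(\mu,u)} \left[ \int_0^T \Big( L(t,\mu(t)) + \int_{\R^d} \psi(u(t,x)) \dd \mu(t)(x) \Big) \dd t + \varphi(\mu(T)) \right] \quad \text{subject to \eqref{eq:CE}},
\end{equation*}
in which $u$ is any Borel map with values in a convex compact set $U \subset \R^d$. Their main result \cite[Theorem 1]{BR} states that $\Prob$ has a Lipschitz-in-space solution if $\psi$ is strongly convex with a large enough constant. The threshold depends on $T$, on $\supp(\mu^0)$ and on the $C^2$-norms of $v$, $L$ and $\varphi$. Their argument applies the maximum principle to $N$-agent approximations, expresses a coercivity condition through Wasserstein Hessians, invokes the existence theorem for local feedbacks of \cite{DKV}, and passes to the limit with the $\Gamma$-convergence theorem of \cite{FLOS}.

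\bigskip

In this article, we give a direct proof of this result, in the slightly stronger form below. Our hypotheses \HypA{} are stated in Section \ref{section:MFOC}. In brief, they ask that the data be continuous, that $v$ grow at most linearly, and that $\psi$ be $\lambda$-strongly convex. They also ask that $\D_x v$ and the Wasserstein gradients of $v$, $L$, $\varphi$ be bounded by a constant $A$ and $A$-Lipschitz in space, on an explicit ball $K$ containing all trajectories. They hold in the setting of \cite{BR}, with $A$ controlled by the $C^2$-norms used there (see Remark \ref{rmk:Hyp}).

\begin{thm}[Lipschitz-in-space solutions of $\Prob$]
\label{thm:Main1}
Let $\mu^0 \in \Pcal_c(\R^d)$, assume that hypotheses \HypA{} hold, and suppose that
\begin{equation*}
\lambda > \lambda_* := AT(1+T)e^{5AT}.
\end{equation*}
Then $\Prob$ has an optimal pair $(\mu^*,u^*)$ such that $\mu^* \in \Lip([0,T],\Pcal(K))$ and, for all $t \in [0,T]$,
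\begin{equation*}
\Lip(u^*(t,\cdot) \, ; \R^d) \leq \Lambda := \frac{\sqrt{d} \, \lambda_*}{T(\lambda - \lambda_*)} .
\end{equation*}
Moreover, every optimal pair has these properties after a modification of $u^*$ on a $\dd\mu^*(t) \dd t$-negligible set.
\end{thm}

The idea of the proof is as follows. Take two agents of an optimal population, with controls $a$ and $a'$, and replace these by $a + \varepsilon(a'-a)$ and $a' + \varepsilon(a-a')$. The new controls lie in $U$, and the control cost drops by about $\varepsilon \lambda |a-a'|^2$. The two agents are pushed in opposite directions, so their effects on the rest of the problem cancel, up to an error $C \varepsilon |a-a'| D$, where $D$ is the largest distance between them in the future. Optimality thus forces $\lambda |a-a'| \leq CD$. When $\lambda$ is large, Gr\"onwall's lemma bounds $D$ by a multiple of the present distance, and this is the Lipschitz estimate. Beyond standard facts of measure theory and ODEs, the only result that we quote is the superposition principle.

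Although they play no part in this proof, it also covers the discrete problems
\begin{equation*}
\ProbN \qquad \left\{
\begin{aligned}
& \min_{u_i \in L^{\infty}([0,T],U)} \bigg[ \int_0^T \Big( L(t,\mu_N(t)) + \frac{1}{N} \sum_{i=1}^N \psi(u_i(t)) \Big) \dd t + \varphi(\mu_N(T)) \bigg], \\
& ~\dot x_i(t) = v(t,\mu_N(t),x_i(t)) + u_i(t), \qquad x_i(0) = x_i^0, \qquad \mu_N(t) := \tfrac{1}{N} \textstyle\sum_{i=1}^N \delta_{x_i(t)} .
\end{aligned}
\right.
\end{equation*}

\begin{thm}[Uniformly Lipschitz feedbacks for $\ProbN$ and their limits]
\label{thm:Main2}
Assume that hypotheses \HypA{} hold with $\lambda > \lambda_*$. Let the measures $\mu^0_N := \frac{1}{N} \sum_i \delta_{x_i^0}$ be supported in the ball $B(0,R_0)$ fixed in \HypA, and satisfy $W_1(\mu^0_N,\mu^0) \to 0$. Then the following holds.
\begin{enumerate}
\item[\textnormal{(a)}] Each $\ProbN$ has a solution. For any solution $(x_i^*,u_i^*)_{1 \leq i \leq N}$, there is a Borel map $u_N^* : [0,T] \times \R^d \to U$, $\Lambda$-Lipschitz in space, with $u_i^*(t) = u_N^*(t,x_i^*(t))$ for all $i$ and almost every $t$.
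\item[\textnormal{(b)}] For $p \in (d,+\infty)$, the sequence $(u_N^*)$ has weak cluster points in $L^2([0,T],W^{1,p}(K,\R^d))$. Each of them is $\Lambda$-Lipschitz in space and is an optimal control for $\Prob$.
\end{enumerate}
\end{thm}

In \cite[Theorem 2]{BR}, such conclusions are asserted under a weaker assumption, a coercivity estimate along the optimal trajectories of $\ProbN$. We do not prove that statement, and Proposition \ref{prop:Counter} gives a counterexample to it. Theorem 1 of \cite{BR} is deduced there from Theorem 2, whereas our proof is independent of both.

\begin{rmk}[Comparison with related contributions]
The closest result after \cite{BR} is due to Ciampa and Rossi \cite{CR}. For data with Lipschitz first derivatives and $\lambda$ large, they obtain a Lipschitz optimal control by adding a diffusion, analysing the forward-backward system of the stochastic maximum principle, and letting the viscosity vanish. Regular feedbacks for first-order problems are also built from forward-backward systems in \cite{BWYY}, and maximum principles for non-regular controls are available in \cite{ADS,AK}. All these works go through an adjoint equation, which we avoid.

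Several ingredients of our proof are borrowed. The formulation on a probability space, and the existence argument on path space, are standard \cite{CLOS,FLOS}. Deriving a Lipschitz bound from an exchange between two minimising curves is the idea of Mather's crossing lemma (see \cite{Mather} and \cite[Chapter 8]{Villani}). Exchanges of two points are also used to get pointwise bounds on derivatives with respect to a measure \cite[Chapter 5]{CD}. The absorption in Step 2 below is the usual small-time argument, and the limit in Theorem \ref{thm:Main2}-(b) follows \cite{FS}. What we have not found in the literature is the estimate of Proposition \ref{prop:Pair}, obtained by averaging controls under a non-local drift.
\end{rmk}

The article is organised as follows. Section \ref{section:Prelim} recalls two general tools. In Section \ref{section:MFOC}, we state the hypotheses and rewrite $\Prob$ in terms of individual agents. Theorems \ref{thm:Main1} and \ref{thm:Main2} are proved in Section \ref{section:Proofs}. Section \ref{section:Sharp} improves the threshold when there is no drift, and contains the counterexample.


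\section{Preliminaries}
\label{section:Prelim}

\subsection{Analysis in measure spaces}

We write $\Pcal(K)$ for the Borel probability measures on a set $K$, $\Pcal_c(\R^d)$ for the compactly supported ones on $\R^d$, and $W_p$ for the Wasserstein distances. When $K$ is compact, all the $W_p$ induce the narrow topology, for which $\Pcal(K)$ is compact. Balls are closed, matrices carry the operator norm, and $\pi_K$ is the projection onto a closed convex set $K$. The law of a random variable $X$ is denoted by $[X]$.

\begin{thm}[Superposition principle, {\cite[Theorem 3.4]{AC}}; see also {\cite[Theorem 8.2.1]{AGS}}]
\label{thm:Superposition}
Let $\mu(\cdot)$ be a narrowly continuous curve of probability measures solving $\partial_t \mu + \nabla \cdot (b\mu) = 0$ in the sense of distributions, where $b$ is Borel and $\int_0^T \! \int |b| \dd\mu(t) \dd t < +\infty$. Then there is a probability measure on $C^0([0,T],\R^d)$, concentrated on absolutely continuous solutions of $\dot x(t) = b(t,x(t))$, under which $x(t)$ has law $\mu(t)$ for every $t$.
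\end{thm}

\subsection{First-order calculus in Wasserstein spaces}

Let $K \subset \R^d$ be a ball. As in \cite{BR}, a functional $\phi$ is \textit{differentiable} at $\mu \in \Pcal(K)$ if there is a map $\nabla_{\mu} \phi(\mu)$ in the $L^2(\mu)$-closure of $\nabla C^{\infty}_c(\R^d)$ such that
\begin{equation}
\label{eq:Diff}
\phi(\nu) - \phi(\mu) = \int \langle \nabla_{\mu} \phi(\mu)(x) , y-x \rangle \dd\gamma(x,y) + o(W_2(\mu,\nu))
\end{equation}
for $\nu \in \Pcal(K)$ and $W_2$-optimal plans $\gamma$ between $\mu$ and $\nu$. The next fact is well known (see e.g. \cite{GT}).

\begin{lem}[Mean value formula]
\label{lem:MVT}
Let $\phi$ be differentiable on $\Pcal(K)$, and let $X$ and $X + \Delta$ be $K$-valued random variables. Then there is $\theta \in (0,1)$ such that
\begin{equation*}
\phi([X+\Delta]) - \phi([X]) = \E \langle \xi(X + \theta \Delta) , \Delta \rangle, \qquad \text{where } \xi := \nabla_{\mu} \phi([X + \theta \Delta]).
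\end{equation*}
\end{lem}

\begin{proof}
Let $\gamma$ be any plan between $\mu$ and $\nu$, and set $c_{\gamma} := \|y-x\|_{L^2(\gamma)} \geq W_2(\mu,\nu)$. For $\zeta \in C^{\infty}_c(\R^d)$, the integral in \eqref{eq:Diff} differs from $\int \zeta \dd(\nu - \mu)$ by at most
$\|\nabla_{\mu} \phi(\mu) - \nabla \zeta\|_{L^2(\mu)} c_{\gamma} + \|\D^2 \zeta\|_{\infty} c_{\gamma}^2$.
Comparing $\gamma$ with an optimal plan, we see that \eqref{eq:Diff} holds for all plans, with remainder $o(c_{\gamma})$. Hence $\theta \mapsto \phi([X + \theta \Delta])$ is differentiable on $[0,1]$ with the stated derivative, and the mean value theorem applies.
\end{proof}


\section{Non-local transport equations and mean-field optimal control}
\label{section:MFOC}

A pair $(\mu,u)$ is \textit{admissible} for $\Prob$ if $u : [0,T] \times \R^d \to U$ is Borel and $\mu : [0,T] \to \Pcal_c(\R^d)$ is a $W_1$-continuous distributional solution of \eqref{eq:CE}. We work under the following assumptions.

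\begin{hypA} \hfill
\begin{enumerate}
\item[(i)] The set $U \subset \R^d$ is non-empty, convex and compact. The function $\psi : U \to \R$ is continuous, and $\psi - \frac{\lambda}{2} |\cdot|^2$ is convex, where $\lambda > 0$.
\item[(ii)] For every ball $B$, the maps $v$, $L$, $\varphi$ are jointly continuous in $(t,\mu,x) \in [0,T] \times \Pcal(B) \times B$. There is $M > 0$ such that $|v(t,\mu,x)| \leq M \big( 1 + |x| + \int |y| \dd\mu(y) \big)$.
\end{enumerate}
Fix $R_0 > 0$ with $\supp(\mu^0) \subset B(0,R_0)$, and set
\begin{equation*}
R_U := \max_{u \in U} |u|, \qquad R := \big( R_0 + (M+R_U)T \big) e^{2MT}, \qquad K := B(0,R).
\end{equation*}
\begin{enumerate}
\item[(iii)] Let $\mathcal{F}$ be the family of functionals $\varphi$, $L(t,\cdot)$ and $\langle e , v(t,\cdot,x) \rangle$, where $t \in [0,T]$, $x \in K$ and $|e| = 1$. There is $A \geq 0$ such that, for all $t \in [0,T]$, $\mu \in \Pcal(K)$ and $\phi \in \mathcal{F}$, the derivatives $\D_x v(t,\mu,\cdot)$ and $\nabla_{\mu} \phi(\mu)(\cdot)$ exist, and are bounded by $A$ and $A$-Lipschitz on $K$.
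\end{enumerate}
\end{hypA}

\begin{rmk}[Comparison with the assumptions of \cite{BR}]
\label{rmk:Hyp}
Items (i) and (ii) are contained in the assumptions of \cite[Theorem 1]{BR}. Item (iii) holds as soon as $A$ bounds $\D_x v$, $\D_x^2 v$, $\nabla_{\mu} \phi$ and $\D_x \nabla_{\mu} \phi$ over $K$. These quantities are part of the $C^2$-norms in the measure and space variables through which the threshold of \cite{BR} is defined. There too, the norms are taken on a ball determined by $\supp(\mu^0)$, $T$, $M$ and $R_U$. We need no smoothness of $\psi$, and no regularity of the gradients with respect to $\mu$.
\end{rmk}

\subsection{Ensembles of agents}

\begin{Def}[Ensembles]
An \textnormal{ensemble} is a probability space $(\Omega,\Pb)$ together with bounded measurable maps $X : [0,T] \times \Omega \to \R^d$ and $a : [0,T] \times \Omega \to U$, such that $[X_0] = \mu^0$ and, almost surely,
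\begin{equation}
\label{eq:ODE}
X_t = X_0 + \int_0^t \big( v(s,[X_s],X_s) + a_s \big) \dd s \qquad \text{for all } t \in [0,T].
\end{equation}
Its cost is $J(X,a) := \int_0^T \big( L(t,[X_t]) + \E \psi(a_t) \big) \dd t + \varphi([X_T])$. It is \textnormal{optimal} if no ensemble, on any probability space, has a smaller cost.
\end{Def}

After discarding a null set, we always assume that \eqref{eq:ODE} and $|X_0| \leq R_0$ hold everywhere on $\Omega$.

\begin{lem}[Elementary properties of ensembles]
\label{lem:Ensembles}
Under hypotheses \HypA, the following holds.
\begin{enumerate}
\item[\textnormal{(a)}] In any ensemble, the paths of $X$ stay in $K$ and are Lipschitz with constant $M(1+2R) + R_U$.
\item[\textnormal{(b)}] Given $X_0$ with law $\mu^0$, any measurable $a : [0,T] \times \Omega \to U$ generates a unique ensemble. So does any Borel feedback $a_t = u(t,X_t) \in U$ that is uniformly Lipschitz in space.
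\item[\textnormal{(c)}] For each admissible pair $(\mu,u)$, there is an ensemble with $[X_t] = \mu(t)$ and $a_t = u(t,X_t)$. Conversely, if an ensemble satisfies $a_t = u(t,X_t)$ almost everywhere, with $u$ Borel and $U$-valued, then $([X_{\cdot}],u)$ is admissible. In both cases the two costs agree.
\end{enumerate}
\end{lem}

\begin{proof}
The function $m(t) := \sup_{\Omega} |X_t|$ satisfies $m(t) \leq R_0 + \int_0^t (M + R_U + 2Mm(s)) \dd s$. Gr\"onwall's lemma gives $m \leq R$, and (a) follows. By \HypA-(iii) and Lemma \ref{lem:MVT}, any $K$-valued random variables $X,Y$ satisfy
\begin{equation}
\label{eq:vLip}
|v(t,[X],X) - v(t,[Y],Y)| \leq A |X-Y| + A \, \E|X-Y| .
\end{equation}
Thus Picard's iteration solves \eqref{eq:ODE} uniquely once $v(t,[X],X)$ is replaced by $v(t,[\pi_K X],\pi_K X)$. This replacement preserves the growth bound, so the solution stays in $K$, which proves (b).

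For (c), the first moments of $\mu(\cdot)$ are bounded, so the velocity in \eqref{eq:CE} is at most a constant times $1+|x|$. Theorem \ref{thm:Superposition} then provides the ensemble, with $\Omega = C^0([0,T],\R^d)$ and $X_t(x) = x(t)$. Its paths are uniformly bounded by Gr\"onwall's lemma. For the converse, differentiate a test function along $(t,X_t)$ and take expectations.
\end{proof}

\subsection{Existence of optimal ensembles}

\begin{lem}[Existence]
\label{lem:Existence}
Under hypotheses \HypA, an optimal ensemble exists.
\end{lem}

\begin{proof}
Let $\Zcal$ be the set of pairs of curves $(x,z)$ such that $x : [0,T] \to K$ obeys the Lipschitz bound of Lemma \ref{lem:Ensembles}-(a), $z(0) = 0$, and $z(t) - z(s) \in (t-s)U$ for $s < t$. It is compact for uniform convergence. For $\eta \in \Pcal(\Zcal)$, let $\eta_t$ be the law of $x(t)$. Given an ensemble, the law $\eta$ of $(X,\int_0^{\cdot} a)$ satisfies
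\begin{equation}
\label{eq:Constraint}
\eta_0 = \mu^0, \qquad \int_{\Zcal} \max_{t \in [0,T]} \Big| x(t) - x(0) - z(t) - \int_0^t v(s,\eta_s,x(s)) \dd s \Big| \dd\eta(x,z) = 0,
\end{equation}
and the cost equals $\int_0^T L(t,\eta_t) \dd t + \varphi(\eta_T) + \int_{\Zcal} \int_0^T \psi(\dot z) \dd t \dd\eta$. Conversely, any such $\eta$ defines an ensemble on $\Zcal$, with $X_t = x(t)$ and $a_t = \dot z(t)$.

The subset \eqref{eq:Constraint} of the compact space $\Pcal(\Zcal)$ is non-empty by Lemma \ref{lem:Ensembles}-(b). It is closed because $v$ is uniformly continuous on $[0,T] \times \Pcal(K) \times K$. The first two terms of the cost are continuous in $\eta$. The third is lower semicontinuous, since $\psi$ is convex and continuous, and convergence in $\Zcal$ implies weak $L^2$-convergence of $\dot z$. Hence the minimum is attained.
\end{proof}


\section{Proof of Theorem \ref{thm:Main1} and Theorem \ref{thm:Main2}}
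\label{section:Proofs}

\subsection{Pairwise averaging and proof of Theorem \ref{thm:Main1}}

Let $(X,a)$ be an optimal ensemble on $(\Omega,\Pb)$. To handle pairs of agents, we pass to $(\Omega \times \Omega, \Pb \otimes \Pb)$ and view $X$ and $a$ as functions of the first coordinate. They still form an optimal ensemble. For a function $F$ on $\Omega \times \Omega$, we write $F'(\omega_1,\omega_2) := F(\omega_2,\omega_1)$, so that $F$ and $F'$ have the same law. In particular, $(X',a')$ describes the second agent of the pair. We set
\begin{equation*}
D_t := \max_{s \in [t,T]} \min \big\{ 2 , |X_s - X_s'| \big\} .
\end{equation*}
This quantity is non-increasing in $t$, and $D' = D$.

The proof has three steps. Step 1 bounds $|a_t - a_t'|$ by $D_t$, for any $\lambda > 0$. Step 2 bounds $D_t$ by $|X_t - X_t'|$ when $\lambda > \lambda_*$. Step 3 turns these bounds into a feedback.

\paragraph*{Step 1: Averaging the controls of two agents.}

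\begin{prop}[Pairwise estimate]
\label{prop:Pair}
Assume that hypotheses \HypA{} hold, and let $C := A(1+T)e^{4AT}$. Then every optimal ensemble satisfies
\begin{equation*}
\lambda |a_t - a_t'| \leq C D_t \qquad \text{almost everywhere in } [0,T] \times \Omega \times \Omega .
\end{equation*}
\end{prop}

\begin{proof}
Let $S$ be the set where the inequality fails, and put $w := \one_S (a'-a)$. The set $S$ is invariant under the swap of $\omega_1$ and $\omega_2$, so $w' = -w$. For $\varepsilon \in (0,1)$, the control $a + \varepsilon w$ takes values in $U$. Let $Y$ be the trajectory that it generates from $X_0$, and write
\begin{equation*}
\mu_t := [X_t], \qquad \nu_t := [Y_t], \qquad \Delta := Y - X, \qquad q_t := |\Delta_t + \Delta_t'| + D_t |\Delta_t| .
\end{equation*}
By \eqref{eq:vLip} and Gr\"onwall's lemma, $\Delta = O(\varepsilon)$. All the $O(\cdot)$ terms in this proof are uniform in $(t,\omega_1,\omega_2)$.

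\smallskip
\noindent \textit{The gain.} Strong convexity gives
$\psi(a + \varepsilon w) \leq \psi(a) + \varepsilon \one_S (\psi(a') - \psi(a)) - \frac{\lambda}{2} \varepsilon (1-\varepsilon) |w|^2$.
The middle term changes sign under the swap, so its expectation vanishes. Therefore
\begin{equation}
\label{eq:Gain}
\E \int_0^T \big( \psi(a_t + \varepsilon w_t) - \psi(a_t) \big) \dd t \leq - \frac{\varepsilon \lambda}{2} \, \E \int_0^T |w_t|^2 \dd t + O(\varepsilon^2).
\end{equation}

\noindent \textit{The cancellation.} Let $\xi$ be a matrix-valued map on $K$ which is bounded by $A$ and $A$-Lipschitz, so that $|\xi(x) - \xi(y)| \leq A \min\{2,|x-y|\}$. For $\theta \in [0,1]$, we have at each time $t$
\begin{equation}
\label{eq:Cancel}
\begin{aligned}
\big| \xi(X + \theta \Delta) \Delta + \xi(X' + \theta \Delta') \Delta' \big|
& \leq |\xi(X' + \theta \Delta')| \, |\Delta + \Delta'| + |\xi(X + \theta \Delta) - \xi(X' + \theta \Delta')| \, |\Delta| \\
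& \leq A q + O(\varepsilon^2).
\end{aligned}
\end{equation}
We use this twice. Taking $\xi = \D_x v(t,\mu_t,\cdot)$ and integrating in $\theta$ yields
\begin{equation}
\label{eq:Local}
\big| v(t,\mu_t,Y_t) - v(t,\mu_t,X_t) + v(t,\mu_t,Y_t') - v(t,\mu_t,X_t') \big| \leq A q_t + O(\varepsilon^2).
\end{equation}
Next, let $\phi \in \mathcal{F}$ and take $\theta$ and $\xi$ from Lemma \ref{lem:MVT}, viewing $\xi$ as a row vector. Since the swap preserves expectations,
\begin{equation}
\label{eq:NonLocal}
|\phi(\nu_t) - \phi(\mu_t)| = \tfrac{1}{2} \Big| \E \big[ \xi(X_t + \theta \Delta_t) \Delta_t + \xi(X_t' + \theta \Delta_t') \Delta_t' \big] \Big| \leq \tfrac{A}{2} \, \E q_t + O(\varepsilon^2).
\end{equation}
In particular, the same bound holds for $|v(t,\nu_t,y) - v(t,\mu_t,y)|$, for every $y \in K$.

\smallskip
\noindent \textit{The loss.} The displacement solves
\begin{equation*}
\dot \Delta_t = \big( v(t,\nu_t,Y_t) - v(t,\mu_t,Y_t) \big) + \big( v(t,\mu_t,Y_t) - v(t,\mu_t,X_t) \big) + \varepsilon w_t, \qquad \Delta_0 = 0.
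\end{equation*}
When we add the swapped equation, the terms $\varepsilon w$ and $\varepsilon w'$ cancel. Hence \eqref{eq:Local} and \eqref{eq:NonLocal} give
\begin{equation*}
|\Delta_t + \Delta_t'| \leq A \int_0^t (\E q_s + q_s) \dd s + O(\varepsilon^2).
\end{equation*}
Since $D_t \leq D_s \leq 2$ for $s \leq t$, the same equation and \eqref{eq:NonLocal} also give
\begin{equation*}
D_t |\Delta_t| \leq \int_0^t D_s \Big( \tfrac{A}{2} \E q_s + A |\Delta_s| + \varepsilon |w_s| \Big) \dd s + O(\varepsilon^2)
\leq A \int_0^t (\E q_s + q_s) \dd s + \varepsilon \int_0^T D_s |w_s| \dd s + O(\varepsilon^2).
\end{equation*}
Set $I := \E \int_0^T D_s |w_s| \dd s$. Adding these two inequalities and taking expectations, we find
$\E q_t \leq \varepsilon I + 4A \int_0^t \E q_s \dd s + O(\varepsilon^2)$.
Thus $\E q_t \leq \varepsilon e^{4AT} I + O(\varepsilon^2)$ by Gr\"onwall's lemma. Applying \eqref{eq:NonLocal} to $L(t,\cdot)$ and to $\varphi$, we see that the running and final costs together increase by at most $\frac{\varepsilon}{2} C I + O(\varepsilon^2)$.

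\smallskip
\noindent \textit{The balance.} Combining this with \eqref{eq:Gain} and the optimality of $(X,a)$, we obtain
\begin{equation*}
0 \leq J(Y,a + \varepsilon w) - J(X,a) \leq \frac{\varepsilon}{2} \, \E \int_0^T |w_t| \big( C D_t - \lambda |w_t| \big) \dd t + O(\varepsilon^2).
\end{equation*}
The integrand does not depend on $\varepsilon$. It is negative on $S$ and zero elsewhere. Dividing by $\varepsilon$ and letting $\varepsilon \to 0^+$ shows that $S$ is negligible.
\end{proof}

\paragraph*{Step 2: From the future distance to the present distance.}

The paths $X$ and $X'$ are driven by the same $A$-Lipschitz field $v(s,[X_s],\cdot)$. By Proposition \ref{prop:Pair}, for almost every pair, their controls differ by at most $CD_t/\lambda$ almost everywhere on $[t,T]$. Gr\"onwall's lemma on $[t,T]$ then gives
\begin{equation*}
D_t \leq e^{AT} \Big( |X_t - X_t'| + \frac{CT}{\lambda} D_t \Big) = e^{AT} |X_t - X_t'| + \frac{\lambda_*}{\lambda} D_t .
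\end{equation*}
As $\lambda > \lambda_*$, the last term can be absorbed on the left. Using Proposition \ref{prop:Pair} once more, we get
\begin{equation}
\label{eq:TwoPoint}
|a_t - a_t'| \leq \ell \, |X_t - X_t'| \quad \text{almost everywhere}, \qquad \ell := \frac{C e^{AT}}{\lambda - \lambda_*} = \frac{\Lambda}{\sqrt{d}} .
\end{equation}

\paragraph*{Step 3: Construction of the feedback.}

We now return to $\Omega$ and use McShane's extension formula, one coordinate at a time:
\begin{equation*}
f^k(t,x) := \essinf_{\omega \in \Omega} \big( a_t^k(\omega) + \ell \, |x - X_t(\omega)| \big), \qquad k = 1,\dots,d.
\end{equation*}
Each $f^k$ is $\ell$-Lipschitz in $x$ and, by Fubini's theorem, Borel in $t$. It is thus jointly Borel. For almost every $t$, \eqref{eq:TwoPoint} implies that $|b - \tilde b| \leq \ell |y - \tilde y|$ for any two points $(y,b)$ and $(\tilde y,\tilde b)$ in the support of $[(X_t,a_t)]$. The essential infimum is a minimum over this support, so $f(t,y) = b$ at each of its points. Consequently, $u := \pi_U \circ f$ is Borel, $U$-valued and $\Lambda$-Lipschitz in space, and
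\begin{equation}
\label{eq:Feedback}
a_t = u(t,X_t) \qquad \text{almost everywhere in } [0,T] \times \Omega .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:Main1}]
Take the optimal ensemble of Lemma \ref{lem:Existence} and the feedback $u$ of \eqref{eq:Feedback}. By Lemma \ref{lem:Ensembles}, the pair $([X_{\cdot}],u)$ is admissible, has cost $J(X,a)$, and $[X_{\cdot}] \in \Lip([0,T],\Pcal(K))$. Every admissible pair has the cost of some ensemble, so this pair is optimal for $\Prob$. In particular, $\Prob$ and the problem on ensembles have the same minimum. The ensemble attached by Lemma \ref{lem:Ensembles}-(c) to any other optimal pair is therefore optimal, and \eqref{eq:Feedback} applies to it as well.
\end{proof}

\subsection{Discrete problems and proof of Theorem \ref{thm:Main2}}

All of the above holds, with the same constants, for any initial law supported in $B(0,R_0)$. Observe also that an ensemble generated by a Lipschitz feedback $u$ has the form $X_t = \Phi_t(X_0)$, where $\Phi$ is the flow of $v(t,[X_t],\cdot) + u(t,\cdot)$. For any other random variable $\sigma$ with the law of $X_0$, the process $\Phi_t(\sigma)$ is then the ensemble generated by $u$ from $\sigma$. So the cost depends only on $u$ and $[X_0]$, and we denote it by $\mathcal{J}(u,[X_0])$.

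\begin{proof}[Proof of Theorem \ref{thm:Main2}]
(a) The competitors in $\ProbN$ are the ensembles on $\{1,\dots,N\}$, with the uniform probability, that start from $X_0(i) = x_i^0$. By the previous observation, the optimal feedback for the initial law $\mu^0_N$ generates one of them. Hence $\ProbN$ has solutions, and all of them are optimal ensembles. It remains to apply \eqref{eq:Feedback}.

(b) The $U$-valued fields that are $\Lambda$-Lipschitz in space form a bounded, closed and convex subset of the reflexive space $L^2([0,T],W^{1,p}(K,\R^d))$. So cluster points exist and belong to this subset. Let $u_N^* \rightharpoonup u$ along a subsequence, and extend $u$ to $\R^d$ by composing with $\pi_K$. Choose random variables $X_0^N$ and $X_0$, with laws $\mu^0_N$ and $\mu^0$, such that $\E|X_0^N - X_0| \to 0$. Let $X^N$ and $X$ be the ensembles generated from them by $u_N^*$ and $u$.

By Morrey's embedding, evaluation along a fixed path of $X$ is a bounded linear map into $L^2([0,T],\R^d)$. Thus $u_N^*(\cdot,X_{\cdot}) \rightharpoonup u(\cdot,X_{\cdot})$ along each path, and by dominated convergence
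$r_N(t) := \E \big| \int_0^t (u_N^* - u)(s,X_s) \dd s \big| \to 0$ boundedly. By \eqref{eq:vLip},
\begin{equation*}
\E|X_t^N - X_t| \leq \E|X_0^N - X_0| + r_N(t) + (2A + \Lambda) \int_0^t \E|X_s^N - X_s| \dd s ,
\end{equation*}
so $\E|X_t^N - X_t| \to 0$ for every $t$. It follows that $u_N^*(t,X_t^N) \rightharpoonup u(t,X_t)$ in $L^2([0,T] \times \Omega)$. Since $\psi$ is convex, $\mathcal{J}(u,\mu^0) \leq \liminf_N \mathcal{J}(u_N^*,\mu^0_N)$.

Now let $u^*$ be the optimal feedback of Theorem \ref{thm:Main1}, and repeat this argument with the constant sequence $u^*$. The controls then converge strongly, so $\mathcal{J}(u^*,\mu^0_N) \to \mathcal{J}(u^*,\mu^0)$. As $\mathcal{J}(u_N^*,\mu^0_N) \leq \mathcal{J}(u^*,\mu^0_N)$, we conclude that $\mathcal{J}(u,\mu^0) \leq \mathcal{J}(u^*,\mu^0)$. Hence $u$ is optimal.
\end{proof}


\section{Sharpness of the convexity assumption}
\label{section:Sharp}

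The constant $\lambda_*$ is not meant to be optimal. It enters only in Step 2, and when there is no drift the same variation gives a better substitute for that step. Recall that a map $\xi$ is \textit{monotone} if $\langle \xi(x) - \xi(y) , x-y \rangle \geq 0$ for all $x,y$.

\begin{prop}[One-sided threshold without drift]
\label{prop:NoDrift}
Assume that hypotheses \HypA{} hold with $v \equiv 0$. Let $\kappa \geq 0$ be such that $\nabla_{\mu} L(t,\mu)(\cdot)$ and $\nabla_{\mu} \varphi(\mu)(\cdot) + \kappa \, \textnormal{Id}$ are monotone on $K$, for all $t \in [0,T]$ and $\mu \in \Pcal(K)$. Then the conclusions of Theorems \ref{thm:Main1} and \ref{thm:Main2} hold whenever $\lambda > \kappa T$, with a constant $\Lambda$ depending only on $d$, $A$, $T$, $\kappa$ and $\lambda$.
\end{prop}

\begin{proof}
Fix $\tau \in [0,T]$ and a swap-invariant event $G \subset \Omega \times \Omega$. Perform the variation of Step 1 with $S := [\tau,T] \times G$, for which \eqref{eq:Gain} remains valid. Put $Z := X - X'$ and $m := \max_{[\tau,T]} |Z|$. Then $w = -\one_S \dot Z$, the displacement vanishes before $\tau$, and $\Delta_t = -\Delta_t' = -\varepsilon \one_G (Z_t - Z_{\tau})$ for $t \geq \tau$. With $\xi$ given by Lemma \ref{lem:MVT}, symmetrising as in \eqref{eq:NonLocal} yields
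\begin{equation*}
\varphi(\nu_T) - \varphi(\mu_T) = -\tfrac{\varepsilon}{2} \, \E \big[ \one_G \langle \xi(X_T) - \xi(X_T') , Z_T - Z_{\tau} \rangle \big] + O(\varepsilon^2)
\leq \tfrac{\varepsilon}{2} \, \E \big[ \one_G ( \kappa m^2 + A m |Z_{\tau}| ) \big] + O(\varepsilon^2).
\end{equation*}
The same bound holds for each $L(t,\cdot)$, with $\kappa$ replaced by $0$. Since $G$ is arbitrary, optimality implies that
\begin{equation*}
\lambda \int_{\tau}^T |\dot Z_t|^2 \dd t \leq \kappa m^2 + A(1+T) m |Z_{\tau}| \qquad \text{almost surely}.
\end{equation*}
By the Cauchy--Schwarz inequality, $m^2 - 2m|Z_{\tau}| \leq (m - |Z_{\tau}|)^2 \leq T \int_{\tau}^T |\dot Z_t|^2 \dd t$. Therefore
\begin{equation*}
D_{\tau} \leq m \leq \frac{2\lambda + AT(1+T)}{\lambda - \kappa T} \, |X_{\tau} - X_{\tau}'| .
\end{equation*}
Together with Proposition \ref{prop:Pair}, this gives \eqref{eq:TwoPoint} with a new constant $\ell$. The rest of Section \ref{section:Proofs} is unchanged.
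\end{proof}

\begin{rmk}[The variance problem]
For $v = 0$, $L = 0$, $\psi(u) = \frac{\lambda}{2} |u|^2$ and $\varphi = -\frac{1}{2} \textnormal{Var}$, one can take $\kappa = 1$. This recovers the condition $\lambda > T$, which is known to be sharp (see \cite[Section 6]{BR} and \cite{BRVar}). When the variance is minimised instead, $\kappa = 0$ and every $\lambda > 0$ is allowed.
\end{rmk}

We finally turn to the coercivity assumption $(\textnormal{CO}_N)$ of \cite{BR}, which bounds the second variation of $\ProbN$ from below at optimal trajectories. Suppose that $d = T = 1$, $v = 0$, $L = 0$, $\psi(u) = \frac{1}{2} u^2$ and $\varphi(\mu) = \int g \dd\mu$. The assumption then asks for a constant $\rho > 0$, independent of $N$, such that
\begin{equation}
\label{eq:CO}
\frac{1}{N} \sum_{i=1}^N \bigg( g''(x_i^*(1)) \Big( \int_0^1 w_i \dd t \Big)^2 + \int_0^1 w_i^2 \dd t \bigg) \geq \frac{\rho}{N} \sum_{i=1}^N \int_0^1 w_i^2 \dd t
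\end{equation}
for every solution of $\ProbN$ and every admissible perturbation $(w_i)$ of its controls.

\begin{prop}[Coercivity along optimal trajectories is not sufficient]
\label{prop:Counter}
In this setting, let $U = [-2,2]$, and let $g \in C^{\infty}(\R)$ satisfy $g(x) \geq -|x|$, with equality for $|x| \geq \frac{1}{2}$. Let $\mu^0$ be uniform on $[-1,1]$, and $x_i^0 := \frac{2i-1}{N} - 1$. Then \eqref{eq:CO} holds with $\rho = 1$ for every $N$ and every solution of $\ProbN$. However, no feedbacks generating solutions of $\ProbN$ are Lipschitz in space uniformly in $N$ and almost every $t$.
\end{prop}

\begin{proof}
The agents do not interact. The cost of one agent starting from $x^0$ is
\begin{equation*}
\frac{1}{2} \int_0^1 u^2 \dd t + g(x(1)) \geq \frac{1}{2} \int_0^1 u^2 \dd t - |x^0| - \int_0^1 |u| \dd t = \frac{1}{2} \int_0^1 (|u| - 1)^2 \dd t - |x^0| - \frac{1}{2} .
\end{equation*}
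It takes the value $-|x^0| - \frac{1}{2}$ exactly when $u \equiv \sign(x^0)$, both signs being allowed if $x^0 = 0$. Hence $|x_i^*(1)| \geq 1$ and $g''(x_i^*(1)) = 0$, which gives \eqref{eq:CO} with $\rho = 1$. For even $N$, two of the agents start from $\pm \frac{1}{N}$. At time $t$, they are located at $\pm (t + \frac{1}{N})$ and use the controls $\pm 1$. Any feedback generating them thus has Lipschitz constant at least $(t + \frac{1}{N})^{-1}$, for almost every $t$.
\end{proof}

These data are smooth and satisfy all the assumptions of \cite[Theorem 2]{BR}, while conclusions (a) and (b) of that theorem cannot both hold. The difficulty lies in the gluing of local feedbacks. A Lipschitz bound near each separate trajectory does not control the difference between the controls of two distinct agents, which is the quantity estimated in Proposition \ref{prop:Pair}.


\end{document}
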